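# Explicit Procurement Policies for a Storable Commodity with Lévy Prices and a Correlated Demand with Memoryless Falls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm buys a non-deteriorating commodity at an exponential Lévy price, under convex holding costs, to serve a demand due at an exponential time. Chiarolla, Ferrari, and Stabile (2015) took the demand to be a random variable independent of the price, and asked about correlated and dynamic demand. We solve the resulting three-dimensional singular control problem for demand processes with *memoryless falls*. Such a process may rise in a non-Markovian way and respond to price changes. It falls only at Poisson times, to a level drawn independently of the past, and then starts afresh.

The log-price, watched only while demand is at or above a given level, is again a Lévy process. This gives the purchase thresholds in closed form, through one integral of a joint transform of price and demand, for every Lévy price satisfying the usual growth condition. We also let the final demand decrease with the price. Under a log-concavity condition on demand and a log-convexity condition on the jumps of the time-changed log-price, the firm then buys in a bounded price band. Its endpoints are the unique solution, around an explicit point, of two equations built from Wiener–Hopf factors.

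**MSC2020 subject classification**: 93E20, 60G51, 60G40, 90B05.

## 1 Introduction

A firm that builds up stock on a spot market faces two risks, the price it pays and the quantity it will need. The two are seldom unrelated, and news on both arrives while the firm is buying. Solvable models tend to keep them apart. Guo, Kaminsky, Tomecek, and Yuen (2011) consider a geometric Brownian price and an independent demand due at an exponential time. Chiarolla, Ferrari, and Stabile (2015) allow exponential Lévy prices and convex holding costs. For linear holding costs and exponential demand, they find the optimal *base inventory* explicitly from the backward equation of Bank and El Karoui (2004).

Their formula is of Wiener–Hopf type, like those of Darling, Liggett, and Taylor (1972), Mordecki (2002), and Riedel and Su (2011). Such formulas rely on a single stochastic factor and a monotone payoff. Chiarolla et al. close their paper by asking for correlation between price and demand, and for a dynamic (in their case diffusive) demand, which makes the problem three-dimensional. They also doubt that explicit solutions can be found without the Markov property.

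Existing methods give only partial answers. With two diffusive factors, the free boundary is characterized by a nonlinear integral equation (De Angelis, Federico, & Ferrari, 2017; Dammann & Ferrari, 2022). Regime-switching models have been solved for finitely many states and Brownian or phase-type dynamics (Guo, Miao, & Morellec, 2005; Jiang & Pistorius, 2008).

If demand decreases with the price, the purchase region becomes bounded and the price can jump over it. De Donno, Palmowski, and Tumilewicz (2020) compute stopping intervals of this kind for one-sided jumps. For two-sided jumps, Mordecki and Oliú Eguren (2021) give a verification theorem for stopping *outside* an interval, and Egami and Koike (2026) give a general algorithm.

In this paper price, demand and inventory all evolve in time. The structural assumption is that demand forgets its previous level when it falls. Price and demand may jump together, and the pair need not be Markovian.

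We first prove that the base inventory is the minimum of current demand and a function of the price (Theorem 4.1). That function is determined by a different Lévy process at each inventory level. Among finite Markov chains independent of the price, memoryless falls are also necessary for this structure to hold for all parameters (Proposition 4.2).

We then compute the policy. When the price affects the final demand only through the observed demand process, the purchase threshold has the closed form (5.2)–(5.3). The price jumps are restricted only by the growth condition. When high prices also reduce the final demand, Theorem 6.2 determines both ends of the purchase band, with jumps in both directions, under the shape conditions of Assumption 6.1. We know of no earlier explicit solution of either problem. Deterioration and a demand that diffuses downwards are not covered.

Several tools are borrowed. The decomposition by inventory levels is classical (Baldursson & Karatzas, 1997). The time change comes from the theory of regenerative phenomena (Kingman, 1972). The verification in Section 5 is the averaging argument of Darling et al. (1972) and Surya (2007). Log-convex jump densities appear in Kyprianou, Rivero, and Song (2010), and monotone log-concave rewards in Lin and Yao (2019). Our argument that the purchase region has no gaps resembles that of Mhaskar and Saff (1985) for equilibrium measures.

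Section 2 sets up the model and Section 3 reduces it to one-dimensional stopping problems. Section 4 constructs the optimal policy. Sections 5 and 6 contain the explicit results and examples.

## 2 Problem Formulation

We work with a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. The probabilities $\mathbb Q_{x,d}$ are indexed measurably by the initial log-price $x\in\mathbb R$ and the initial demand $d\in[0,\infty]$. The spot price is $P_t=e^{X_t}$, where
$$X_t=x+X^0_t+\sum_{t_n\le t}J_n .\tag{2.1}$$
Here $X^0$ is a Lévy process. The *shocks* $t_n$ form an independent Poisson process of rate $\eta\ge0$, with i.i.d. marks $(J_n,Z_n)\in\mathbb R\times[0,\infty)$. The two components of a mark may be dependent.

The law of these driving processes does not depend on $(x,d)$, and their joint increments after $t$ are independent of $\mathcal F_t$. Thus $X$ is a Lévy process. We denote the Laplace exponents of $X$ and $X^0$ by $\psi$ and $\psi^0$.

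The firm also observes a demand process $D$. It is adapted and càdlàg, takes values in $[0,\infty]$, and starts at $d$. The law of $(X-x,D)$ does not depend on $x$.

**Assumption 2.1 (memoryless falls).**

1. $D$ is nondecreasing between shocks. If $Z_n<D_{t_n-}$, then $D_{t_n}=Z_n$ and we say that a *fall* occurs. Otherwise $D_{t_n}\ge D_{t_n-}$.
2. If a fall occurs at $t_n$, the law of $(X_{t_n+t}-X_{t_n},D_{t_n+t})_{t\ge0}$ given $\mathcal F_{t_n}$ is the law of $(X,D)$ under $\mathbb Q_{0,Z_n}$.

Demand is due at a time $\Theta$, exponential with rate $\lambda>0$ and independent of $\mathcal F_\infty$. The quantity requested is $D_\Theta\wedge\xi$. The variable $\xi\in[0,\infty]$ is the most that customers will take at the prevailing price, and
$$\mathbb Q(\xi\ge y\mid\mathcal F_\infty,\Theta)=q(X_\Theta,y),\qquad y>0 .$$

**Remark 2.2.** Assumption 2.1 covers a forecast redrawn at Poisson times, an order book that grows and is occasionally cancelled, and the peak of a Brownian load since its last reset. With $\xi=\infty$, the quantity requested is $D_\Theta$. The model of Chiarolla et al. (2015) without deterioration is the case $\eta=0$, $d=\infty$, with $q$ independent of $x$.

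A procurement policy is a nondecreasing, left-continuous, adapted process $\nu$ with $\nu_0=0$. The inventory is $Y_t=y_0+\nu_t$, where $y_0\ge0$. For constants $\alpha\ge1$, $\alpha_p\ge0$, $\alpha_s\in(0,1]$ and $r>0$, set
$$G(y,z)=\alpha\min\{y,z\}-\alpha_p(z-y)^++\alpha_s(y-z)^+,$$
$$\mathcal J(\nu)=\mathbb E_{x,d}\Big[e^{-r\Theta}P_\Theta\, G(Y_\Theta,D_\Theta\wedge\xi)-\int_0^\Theta e^{-rt}c(Y_t)\,dt-\int_{[0,\Theta)}e^{-rt}P_t\,d\nu_t\Big].$$
We use the constants
$$\beta=r+\lambda,\qquad \delta=\psi(1),\qquad A=\lambda(\alpha+\alpha_p-\alpha_s),\qquad B=\beta-\delta-\lambda\alpha_s .$$

**Assumption 2.3.**

1. $\delta<\infty$ and $B>0$.
2. The holding cost $c$ is convex, strictly increasing and continuously differentiable.
3. Each function $q(\cdot,y)$ is continuous.
4. For the firm's initial state, $\mathbb E_{x,d}[e^{-r\Theta}P_\Theta(D_\Theta\wedge\xi)]<\infty$.

The firm maximizes $\mathcal J$ over the *admissible* policies, namely those with $\mathbb E\int_0^\infty e^{-\beta t}P_t\nu_t\,dt<\infty$. Assumptions 2.1 and 2.3 hold unless stated otherwise. Discounted quantities are zero at infinite times.

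## 3 An Equivalent Family of Optimal Stopping Problems

The marginal profit rate of the unit at level $y>0$ is
$$\Gamma_t(y)=P_t\big(A\,q(X_t,y)\mathbf 1_{\{D_t\ge y\}}-B\big)-c'(y).$$
It is nonincreasing in $y$, and it is negative whenever $D_t<y$.

**Lemma 3.1.** *Let $\nu$ be admissible and $\tau_y=\inf\{t:Y_t>y\}$. Then*
$$\mathcal J(\nu)-\mathcal J(0)=\int_{y_0}^\infty\mathbb E\int_{\tau_y}^\infty e^{-\beta t}\Gamma_t(y)\,dt\,dy.\tag{3.1}$$

*Proof.* We have $\int_{[0,\infty)}e^{-\beta t}P_t\,d\nu_t=\int_{y_0}^\infty e^{-\beta\tau_y}P_{\tau_y}\,dy$. For any stopping time $\tau$,
$$e^{-\beta\tau}P_\tau=(\beta-\delta)\,\mathbb E\Big[\int_\tau^\infty e^{-\beta t}P_t\,dt\,\Big|\,\mathcal F_\tau\Big].$$
Moreover,
$$G(Y,z)-G(y_0,z)=\int_{y_0}^Y\big(\alpha_s+\lambda^{-1}A\mathbf 1_{\{z\ge y\}}\big)\,dy .$$
Integrate out $\xi$ and $\Theta$, and exchange the integrals. The exchange is justified because the price terms are integrable by admissibility and the holding term has a fixed sign. ∎

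Consequently
$$\mathcal J(\nu)-\mathcal J(0)\le\int_{y_0}^\infty v(y)\,dy,\qquad v(y):=\sup_\tau\mathbb E\int_\tau^\infty e^{-\beta t}\Gamma_t(y)\,dt\ge0.\tag{3.2}$$

Fix $y>0$ and run a clock only while $D\ge y$:
$$O_t=\int_0^t\mathbf 1_{\{D_s\ge y\}}\,ds,\qquad T_u=\inf\{t:O_t>u\},\qquad T=T_0 .$$
By Assumption 2.1, the set $\{t:D_t\ge y\}$ is a locally finite union of intervals closed on the left and open on the right. The map $u\mapsto T_u$ sends $[0,O_\infty)$ increasingly and right-continuously onto this set. Define
$$\Phi_y(z)=\mathbb E_{0,\infty}\int_0^\infty e^{-\beta t}P_t^{\,z}\,\mathbf 1_{\{D_t\ge y\}}\,dt,\qquad 0\le\operatorname{Re}z\le1.\tag{3.3}$$

**Lemma 3.2.** *There are a Lévy process $X^y$, with Laplace exponent $\psi_y$, and a rate $\beta_y>\max\{0,\psi_y(1)\}$ with the following properties.*

1. *Let $\zeta$ be an independent exponential time of rate $\beta$. Given $\mathcal F_T$ and $T<\zeta$, the process $u\mapsto X_{T_u}$, killed when $T_u\ge\zeta$, has the law of $X^y$ started at $X_T$ and killed at rate $\beta_y$.*
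2. *$\Phi_y(z)=1/(\beta_y-\psi_y(z))$.*
3. *If $\Pi^0$ is the Lévy measure of $X^0$, the Lévy measure of $X^y$ on $\mathbb R\setminus\{0\}$ is*
$$\Pi_y(dz)=\Pi^0(dz)+\eta\,\mathbb E\big[\mathbb E_{J_1,Z_1}[e^{-\beta T};X_T\in dz]\big].\tag{3.4}$$

*Proof.* Let $\tau$ be a stopping time with $D_\tau\ge y$ on $\{\tau<\infty\}$. Demand stays at or above $y$ until the first later shock whose mark has $Z<y$. The price increments up to and including that shock, and the mark itself, are functions of the driving increments after $\tau$. The shock is a fall, so Assumption 2.1(2) fixes the law of what follows. We have therefore shown:

**(R)** On $\{\tau<\infty\}$, the process $(X_{\tau+t}-X_\tau,\mathbf 1_{\{D_{\tau+t}\ge y\}})_{t\ge0}$ is independent of $\mathcal F_\tau$ and has the law of $(X,\mathbf 1_{\{D\ge y\}})$ under $\mathbb Q_{0,\infty}$.

Put $\mu_u(dz)=\mathbb E_{0,\infty}[e^{-\beta T_u};X_{T_u}\in dz]$. Property (R) at $T_u$ gives, for Borel $\varphi\ge0$,
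$$\mathbb E\big[e^{-\beta T_{u+s}}\varphi(X_{T_{u+s}})\mid\mathcal F_{T_u}\big]=e^{-\beta T_u}\int\varphi(X_{T_u}+z)\,\mu_s(dz).\tag{3.5}$$
Hence $(\mu_u)$ is a convolution semigroup of sub-probabilities, and $\mu_u\to\delta_0$ as $u\downarrow0$. So $\mu_u=e^{-\beta_yu}\,\mathrm{Law}(X^y_u)$ for a Lévy process $X^y$ and some $\beta_y\ge\beta$. This proves 1.

The substitution $t=T_u$ gives $\Phi_y(z)=\int_0^\infty\!\int e^{zx}\mu_u(dx)\,du$. Since $\Phi_y(1)\le(\beta-\delta)^{-1}$, we obtain $\psi_y(1)<\beta_y$ and 2.

Finally, on the new clock the log-price moves like $X^0$ between shocks, which still arrive at rate $\eta$. Each shock produces one jump, equal to the whole change in log-price until demand is again at least $y$. The process survives that delay $T$ with probability $e^{-\beta T}$. This gives 3. ∎

By (R), any initial demand $d\ge y$ may replace $\infty$ in (3.3). Set
$$\pi_0(y)=\beta\,\Phi_y(0),\qquad \pi_1(y)=(\beta-\delta)\,\Phi_y(1),$$
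$$f_y(x)=e^x\Big(A\,q(x,y)-\frac B{\pi_1(y)}\Big)-\frac{c'(y)}{\pi_0(y)}.\tag{3.6}$$
With $\mathbb E_x$ referring to $X^y$ started at $x$, define
$$g_y(x)=\mathbb E_x\int_0^\infty e^{-\beta_yu}f_y(X^y_u)\,du,\qquad V_y(x)=\sup_\tau\mathbb E_x\big[e^{-\beta_y\tau}g_y(X^y_\tau)\big],$$
and let $S(y)=\{V_y=g_y\}$.

Both $g_y$ and $V_y$ are $O(1+e^x)$. They are continuous, because their increments between $x$ and $x'$ are bounded by $\mathbb E_0\int_0^\infty e^{-\beta_yu}|f_y(x+X^y_u)-f_y(x'+X^y_u)|\,du$. Since $\psi_y(1)<\beta_y$, the discounted reward has an integrable supremum and tends to zero.

We use two standard facts about such problems (Shiryaev, 1978, Chapter 3). The function $V_y$ is the smallest nonnegative $\beta_y$-excessive majorant of $g_y$, and the entrance time of $S(y)$ is optimal.

**Proposition 3.3.** *We have $v(y)=\mathbb E[e^{-\beta T}V_y(X_T)]$. The supremum in (3.2) is attained at*
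$$\tau_y^*=\inf\{t:D_t\ge y,\ X_t\in S(y)\}.$$

*Proof.* Let $D_\tau\ge y$ on $\{\tau<\infty\}$. By (R), the conditional value of buying at $\tau$ is $e^{-\beta\tau}$ times
$$A\,\mathbb E_{X_\tau}\int_0^\infty e^{-\beta_yu+X^y_u}q(X^y_u,y)\,du-\frac{BP_\tau}{\beta-\delta}-\frac{c'(y)}\beta .$$
By Lemma 3.2(2) and (3.6), this expression equals $g_y(X_\tau)$.

Now take any stopping time $\tau$. Since $\Gamma(y)<0$ while $D<y$, nothing is lost by waiting until the first time $t\ge\tau$ with $D_t\ge y$. That time is $T_U$, where $U=O_\tau$ is an $\{\mathcal F_{T_u}\}$-stopping time. By (3.5), $e^{-\beta T_u}V_y(X_{T_u})$ is a nonnegative right-continuous supermartingale. Therefore
$$\mathbb E\big[e^{-\beta T_U}g_y(X_{T_U})\big]\le\mathbb E\big[e^{-\beta T}V_y(X_T)\big].$$
By Lemma 3.2(1), equality holds when $U$ is the entrance time of $X_{T_u}$ into $S(y)$. For this choice, $T_U=\tau_y^*$. ∎

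## 4 Existence and Characterization of an Optimal Procurement Policy

Let $\ell(x)=\sup\{y>0:x\in S(y)\}$, with $\sup\emptyset=0$.

**Theorem 4.1.** *The sets $S(y)$ decrease in $y$. The inventory*
$$Y^*_t=y_0\vee\sup_{0\le s<t}\min\{D_s,\ell(X_s)\}\tag{4.1}$$
*is admissible and optimal. The optimal return is $\mathcal J(0)+\int_{y_0}^\infty v(y)\,dy$.*

*Proof.* Proposition 3.3 does not use Assumption 2.3(4), so it applies with $d=\infty$. It gives
$$V_y(x)-g_y(x)=\sup_\tau\mathbb E_{x,\infty}\Big[-\int_0^\tau e^{-\beta t}\Gamma_t(y)\,dt\Big].$$
The right side is nonnegative and nondecreasing in $y$. Thus the closed sets $S(y)$ decrease and $\ell$ is upper semicontinuous. It follows that $Y^*$ is adapted, nondecreasing and left-continuous.

The passage times $\tau_y$ of $Y^*$ satisfy $\tau_y^*\le\tau_y\le\tau^*_{y'}$ for $y_0<y<y'$. On each path, therefore, $\tau_y=\tau_y^*$ for all but countably many $y>y_0$.

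For $N>y_0$, Lemma 3.1 shows that the bounded inventory $Y^*\wedge N$ gains $\int_{y_0}^Nv(y)\,dy\ge0$. Dropping the holding cost from (3.1), we obtain
$$B\,\mathbb E\int_0^\infty e^{-\beta t}P_t\,(Y^*_t\wedge N-y_0)\,dt\le\frac A\lambda\,\mathbb E\big[e^{-r\Theta}P_\Theta(D_\Theta\wedge\xi)\big].$$
Letting $N\to\infty$ proves that $Y^*$ is finite and admissible. Lemma 3.1 now shows that it attains the bound (3.2). ∎

The next result shows that the form (4.1) is tied to memoryless falls.

**Proposition 4.2.** *Drop Assumption 2.1. Let $D$ be a Markov chain on $0<e_1<\dots<e_N$, independent of $X$, with jump rates $Q(d,d')$. Let $\xi=\infty$ and $c(y)=y$. The following are equivalent.*

1. *For all $r,\lambda,\alpha,\alpha_p,\alpha_s$ with $B>0$, some function $\ell$ makes (4.1) optimal from every initial state.*
2. *For each $d'$, the rate $Q(d,d')$ is the same for all $d>d'$.*

*Proof.* Under 2, let shocks with $J=0$ and $Z=d'$ arrive at that common rate, and let them replace $D$ by $D\wedge Z$. Upward moves occur between shocks. Then Assumption 2.1 holds and Theorem 4.1 applies.

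Assume 1. Take $\alpha=\alpha_s=1$ and $r>\max\{\delta,0\}$, and put $e_0=0$. The stopping problem in (3.2) is the same for all $y\in(e_{i-1},e_i]$. Its stopping set decreases in $i$, as in the preceding proof, so the bound (3.2) is attained. Hence the passage times of any optimal policy are optimal at almost every level.

Fix $i$ and let
$$p(d)=\int_0^\infty e^{-(\beta-\delta)t}\,\mathbb Q_{0,d}(D_t\ge e_i)\,dt .$$
Buying a unit $y\in(e_{i-1},e_i]$ at once is worth $e^x\big(Ap(d)-B/(\beta-\delta)\big)-1/\beta$. Suppose that $p(d)>p(d')$ for some $d,d'\ge e_i$. Choose $\alpha_p$ so that
$$Ap(d)>B/(\beta-\delta)>Ap(d').$$
From $d'$, buying at once loses money at every price, so $\ell\le e_{i-1}$ everywhere. From $d$ and a high price, buying at once is profitable, yet (4.1) never buys these units. This is a contradiction.

Thus $p$ is constant on $\{d\ge e_i\}$ for every $\lambda$. As $s=\beta-\delta\to\infty$, we have $s(1-sp(d))\to\sum_{d'<e_i}Q(d,d')$. This sum is therefore the same for all $d\ge e_i$, and taking differences in $i$ gives 2. ∎

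## 5 Explicit Results: A Price Threshold

Let $M_y$ and $I_y$ be independent variables distributed as the supremum and infimum of $X^y$, started at zero, up to an independent exponential time of rate $\beta_y$. The Wiener–Hopf factorization (Bertoin, 1996, Chapter VI) states that the supremum and the terminal value have the joint law of $(M_y,M_y+I_y)$. It also gives
$$\ln\mathbb Ee^{zM_y}=\int_{(0,\infty)}(e^{zx}-1)\Sigma(dx),\qquad \ln\mathbb Ee^{zI_y}=\int_{(-\infty,0)}(e^{zx}-1)\Sigma(dx),\tag{5.1}$$
where $\Sigma(dx)=\int_0^\infty u^{-1}\mu_u(dx)\,du$ integrates $1\wedge|x|$. Since $\mathbb Ee^{M_y}\,\mathbb Ee^{I_y}=\beta_y\Phi_y(1)<\infty$, these formulas hold for $0\le\operatorname{Re}z\le1$.

### 5.1 The Optimal Procurement Policy

**Theorem 5.1.** *Let $q(\cdot,y)$ be nondecreasing. Then $S(y)=[x_y,\infty)$, where $x_y$ is the unique zero of $x\mapsto\mathbb Ef_y(x+I_y)$. If there is no zero, $S(y)$ is empty.*

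*If $q(x,y)=q(y)$, it is optimal to buy the unit at level $y$ as soon as $D_t\ge y$ and $P_t\ge p^*(y)$, where*
$$p^*(y)=\frac{c'(y)}{\pi_0(y)\,\kappa(y)\,\big(Aq(y)-B/\pi_1(y)\big)^+}\in(0,\infty],\tag{5.2}$$
$$\kappa(y)=\exp\bigg(\frac1{2\pi}\int_{\mathbb R}\ln\bigg|\frac{\Phi_y(\frac12+is)}{\Phi_y(0)}\bigg|\,\frac{ds}{s^2+\frac14}\bigg).\tag{5.3}$$
*In that case $V_y(x)=\beta^{-1}c'(y)\,\mathbb E\big(e^{x+M_y}/p^*(y)-1\big)^+$.*

*Proof.* Put $\gamma(x)=\beta_y^{-1}\mathbb Ef_y(x+I_y)$, so that $g_y(x)=\mathbb E\gamma(x+M_y)$. By (3.6), $e^{-x}\gamma(x)$ is continuous, strictly increasing and negative near $-\infty$. Hence $\gamma$ has at most one zero and $\gamma^+$ is nondecreasing.

The function $U(x)=\mathbb E\gamma^+(x+M_y)$ dominates $g_y$. It is excessive, since removing an initial time interval can only lower a supremum. The strong Markov property shows that $U$ is the value of stopping at the first passage above $x_y$, or of never stopping if there is no zero. Thus $V_y=U$, and
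$$V_y(x)-g_y(x)=\mathbb E\gamma^-(x+M_y).$$
Since $M_y<\varepsilon$ has positive probability for every $\varepsilon>0$, this vanishes exactly when $x\ge x_y$.

If $q$ does not depend on $x$, we obtain (5.2) and the formula for $V_y$, with $\kappa(y)=\mathbb Ee^{I_y}$. By (5.1),
$$\ln\big|\Phi_y(\tfrac12+is)/\Phi_y(0)\big|=\int(e^{x/2}\cos sx-1)\,\Sigma(dx).$$
The weight in (5.3) is a Cauchy density, under which $\cos sx$ has mean $e^{-|x|/2}$. Fubini's theorem applies because the integrand is bounded in modulus by $|e^{x/2}-1|+1-\cos sx$. The average is therefore
$$\int\big(\min\{e^x,1\}-1\big)\Sigma(dx)=\ln\mathbb Ee^{I_y},$$
which is (5.3). ∎

**Remark 5.2.** Without shocks, $\pi_0=\pi_1=1$ and $\kappa$ is constant. Taking $q(y)$ exponential and $c$ linear in (5.2) recovers Proposition 6.1 of Chiarolla et al. (2015).

### 5.2 Demand Revised Together with the Price

Let $D_t=Z_n$ on $[t_n,t_{n+1})$, with any dependence between the price jump $J_n$ and the new demand $Z_n$. Summing (3.3) over the intervals between shocks gives
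$$\Phi_y(z)=\frac1{\beta+\eta-\psi^0(z)}\bigg(1+\frac{\eta\,\mathbb E[e^{zJ_1};Z_1\ge y]}{\beta-\psi(z)}\bigg).$$
When $J_n=0$, put $\eta_1=\eta\,\mathbb Q(Z_1\ge y)$. Then
$$\Phi_y=\frac{\beta+\eta_1-\psi}{(\beta-\psi)(\beta+\eta-\psi)}.\tag{5.4}$$
Let $\kappa_s$ be the mean of $\inf P_t/P_0$ up to an independent exponential time of rate $s$. Applying (5.3) to each factor of (5.4), we find
$$\pi_0=\frac{\beta+\eta_1}{\beta+\eta},\qquad \pi_1=\frac{\beta-\delta+\eta_1}{\beta-\delta+\eta},\qquad \kappa(y)=\frac{\kappa_\beta\,\kappa_{\beta+\eta}}{\kappa_{\beta+\eta_1}}.$$

### 5.3 A Non-Markovian Demand with Brownian Correlation

Let $X$ be a Brownian motion with drift and volatility $\sigma$. Let $W$ be a standard Brownian motion having correlation $\rho$ with $X$. Take $J_n=Z_n=0$ and
$$D_t=\max_{t_n\le s\le t}(W_s-W_{t_n}),\qquad t_n\le t<t_{n+1},$$
with $D_t=d\vee\max_{s\le t}W_s$ before $t_1$. The pair $(P,D)$ is not Markovian.

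Under the exponential change of measure with parameter $z\in[0,1]$, the process $W$ acquires the drift $\rho\sigma z$. The Laplace transform of its passage time to $y$ then yields
$$\Phi_y(z)=\frac1{\beta+\eta-\psi(z)}\bigg(1+\frac{\eta\,e^{-y\theta(z)}}{\beta-\psi(z)}\bigg),$$
$$\theta(z)=\sqrt{\rho^2\sigma^2z^2+2(\beta+\eta-\psi(z))}-\rho\sigma z .$$
The formula extends analytically to the strip, with the principal square root. So (5.2) and (5.3) give the policy for every correlation $\rho$.

## 6 Explicit Results: A Price Band

We now let high prices reduce the final demand. Fix $y>0$.

**Assumption 6.1.**

1. The function $q(\cdot,y)$ is log-concave and tends to zero at $+\infty$.
2. The measure $\Pi_y$ has a density $n$. On each open half-line, $n$ is either log-convex or identically zero.

In Sections 6.1 and 6.2 we drop the index $y$. Thus $X$ and $\beta$ stand for $X^y$ and $\beta_y$, and similarly for $f,g,V,S,M,I$. We put $w=V-g$ and $\bar c=c'(y)/\pi_0(y)>0$, and we count the zero function as log-convex. Note that $n$ is nonincreasing in $|z|$ on each half-line, and that $\int_1^\infty e^zn(z)\,dz<\infty$.

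### 6.1 The Optimal Procurement Policy

If $g\le0$, then $V=0$ and $S=\{g=0\}$. Suppose from now on that $\sup g>0$. The function $f$ is bounded above and $\limsup_{|x|\to\infty}f\le-\bar c$. By Fatou's lemma, $g$ is negative outside a compact set, so it attains its maximum at some point $x^*$.

Let $I',M'$ be independent copies of $I,M$. Define
$$F(x)=\frac1\beta\begin{cases}\mathbb Ef(x+I),&x<x^*,\\ \mathbb Ef(x+M),&x>x^*,\end{cases}\qquad k(z)=\frac1\beta\begin{cases}\mathbb E\,n(z-I-I'),&z>0,\\ \mathbb E\,n(z-M-M'),&z<0.\end{cases}$$
Let $\mathcal B$ be the space of Borel functions with finite norm $\sup_x|m(x)|/(1+e^x)$. For $m\in\mathcal B$ vanishing near $x^*$, set
$$Km(x)=\begin{cases}\int_{x^*}^\infty k(s-x)m(s)\,ds,&x<x^*,\\[2pt] \int_{-\infty}^{x^*}k(s-x)m(s)\,ds,&x>x^*.\end{cases}$$

**Theorem 6.2.** *Let Assumption 6.1 hold and $\sup g>0$. For any $a<x^*<b$, the linear equation*
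$$m=\mathbf 1_{[a,b]^c}\,(Km-F)\tag{6.1}$$
*has a unique solution in $\mathcal B$, given by a geometrically convergent Neumann series. Exactly one pair $a<x^*<b$ satisfies*
$$Km(a)=F(a),\qquad Km(b)=F(b).\tag{6.2}$$
*For this pair, $S=[a,b]$ and $V=g+\mathcal Em$, where $\mathcal Em=0$ on $[a,b]$ and*
$$\mathcal Em(x)=\begin{cases}\mathbb E[m(x+M);\,x+M<a],&x<a,\\ \mathbb E[m(x+I);\,x+I>b],&x>b.\end{cases}$$

Equation (6.1) has the form of the Marchenko equation of inverse scattering. Without jumps, $K=0$ and (6.2) splits into two one-sided conditions. The operator $K$ accounts for jumps across the band.

### 6.2 Proof of Theorem 6.2

Write $\Lambda\varphi(x)=\int\varphi(z)n(z-x)\,dz$. Let $\tau$ be the exit time from an open interval containing $x$, and let $\varphi$ vanish on the closure of that interval. The compensation formula gives
$$\mathbb E_x[e^{-\beta\tau}\varphi(X_\tau)]=\mathbb E_x\int_0^\tau e^{-\beta t}\Lambda\varphi(X_t)\,dt.\tag{6.3}$$
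For $\tau=\inf\{t:X_t\ge a\}$ and any $\varphi$, the Wiener–Hopf factorization gives
$$\mathbb E_x\int_0^\tau e^{-\beta t}\varphi(X_t)\,dt=\beta^{-1}\,\mathbb E[\varphi(x+M+I);\,x+M<a].\tag{6.4}$$
Both identities hold for nonnegative Borel $\varphi$ and extend by linearity. The second has a mirror image for downward passage. We shall also use the fact that sums and mixtures of log-convex functions are log-convex.

**Lemma 6.3.** *Let $h\ge0$ be log-convex on an interval, let $\varepsilon<\bar c$, and put $\varphi=f+\varepsilon-h$. Then $\{\varphi\ge0\}$ and $\{\varphi>0\}$ are intervals, and $\varphi$ is log-concave on the second. If the second is nonempty, $\varphi$ has at most two zeros.*

*Proof.* Let $\phi=f+\bar c=e^x(Aq-B/\pi_1)$. The map $t\mapsto\ln(e^t-B/\pi_1)$ is increasing and concave. Hence $\{\phi>0\}$ is an interval on which $\phi$ is log-concave. Outside it, $\varphi<0$.

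On this interval, $\Delta=\ln\phi-\ln(\bar c-\varepsilon+h)$ is concave and has the sign of $\varphi$. Where $\Delta>0$, the function $\ln\varphi=\ln\phi+\ln(1-e^{-\Delta})$ is concave. ∎

The next lemma shows that averaging over $I$ creates no additional sign changes.

**Lemma 6.4.** *Let $h\ge0$ be bounded, continuous and log-convex on $(-\infty,x^*]$, and put $\gamma(x)=\mathbb E(f-h)(x+I)$. Suppose that $f(x^*)>h(x^*)$ and $\gamma(x^*)>0$. Then $\gamma$ has exactly one zero in $(-\infty,x^*]$. It is negative before that zero and positive after it. The mirror statement holds on $[x^*,\infty)$ with $M$ in place of $I$.*

*Proof.* Take $|\varepsilon|<\min\{\bar c,\gamma(x^*),f(x^*)-h(x^*)\}$. Set $\varphi=f+\varepsilon-h$ and $\gamma_\varepsilon=\gamma+\varepsilon$. The function $\gamma_\varepsilon$ is bounded, continuous and negative near $-\infty$. Let $j(t)=\beta^{-1}\mathbb E\,n(-t-M)$, which is log-convex for $t>0$.

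Let $u$ be any zero of $\gamma_\varepsilon$, let $u<x\le x^*$, and put $\tau=\inf\{t:X_t\le u\}$. The strong Markov property gives
$$\gamma_\varepsilon(x)=\mathbb E[\varphi(x+I);x+I>u]+\mathbb E_x[e^{-\beta\tau}\gamma_\varepsilon(X_\tau)].$$
By (6.3) and the mirror image of (6.4),
$$\gamma_\varepsilon(x)=\mathbb E\big[(\varphi+R_u)(x+I);\,x+I>u\big],\qquad R_u(s)=\int_{-\infty}^u\gamma_\varepsilon(z)\,j(s-z)\,dz.\tag{6.5}$$
The event in (6.5) has positive probability.

Now choose $u=\inf\{\gamma_\varepsilon>0\}$. Then $N=-R_u$ is nonnegative and log-convex on $(u,x^*]$. By (6.5), $\varphi>N$ at points arbitrarily close to $u$. By Lemma 6.3, $\varphi>N$ on a right neighbourhood of $u$, and hence $\gamma_\varepsilon>0$ there. Since $\varphi(x^*)>0$, the same lemma gives $\varphi>0$ on $(u,x^*]$.

Suppose that $\gamma_\varepsilon$ is negative somewhere in $(u,x^*)$, and let $u'>u$ be the infimum of such points. Then $R_{u'}=N_1-N$, where
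$$N_1(s)=\int_u^{u'}\gamma_\varepsilon(z)\,j(s-z)\,dz\ge0 .$$
By (6.5) at $u'$, there are points $s>u'$ arbitrarily close to $u'$ with $\varphi(s)+N_1(s)<N(s)$. In particular, $N$ is positive.

The ratio $\varphi/N$ is log-concave, exceeds one near $u$, and is below one at such a point $s$. It is therefore nonincreasing on $[s,x^*]$. The ratio $N_1/N$ is also nonincreasing, because log-convexity gives
$$j(s'-z')\,j(s-z)\le j(s-z')\,j(s'-z),\qquad z<z'<s<s'.$$
Hence $\varphi+N_1<N$ throughout $(u',x^*]$. Then (6.5) gives $\gamma_\varepsilon(x^*)<0$, a contradiction.

We have shown that $\gamma(x)>-\varepsilon$ implies $\gamma\ge-\varepsilon$ on $[x,x^*]$, for all small $\varepsilon$ of either sign. So $\{\gamma\ge0\}$ and $\{\gamma>0\}$ are both intervals ending at $x^*$.

It remains to exclude an interval of zeros. Apply (6.5) with $\varepsilon=0$ at the smallest zero $u$. The function $f-h+R_u$ is positive somewhere, so it has at most two zeros by Lemma 6.3. It thus has a strict sign just to the right of $u$, and so does $\gamma$.

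The mirror proof is the same. There $\gamma_\varepsilon=O(1+e^x)$, and the integrals converge because $\mathbb Ee^M$ and $\int_1^\infty e^zn(z)\,dz$ are finite. ∎

*Proof of Theorem 6.2.*

**Step 1: the linear equation.** Fix $a<x^*<b$. For $\varphi\in\mathcal B$ vanishing on $[a,b]$, set
$$\mathcal H\varphi(x)=\frac1\beta\begin{cases}\mathbb E\,\Lambda(\varphi\mathbf 1_{(b,\infty)})(x+I),&x<x^*,\\ \mathbb E\,\Lambda(\varphi\mathbf 1_{(-\infty,a)})(x+M),&x>x^*.\end{cases}$$
The operators $\mathcal E$ and $\mathcal H$ are positive and bounded on $\mathcal B$. Fubini's theorem gives $K=\mathcal H\mathcal E$ on functions vanishing on $[a,b]$.

By (6.3) and (6.4), $\mathcal E\mathcal H\varphi(x)=\mathbb E_x[e^{-\beta\tau}\varphi(X_\tau)]$. Here $\tau$ is the first passage above $a$ if $x<a$, and below $b$ if $x>b$. Let $\tau'>0$ be the time of the first jump of modulus greater than $b-a$. Then $\varphi(X_\tau)=0$ unless $\tau\ge\tau'$. Since $e^{-\beta t}(1+e^{X_t})$ is a supermartingale,
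$$\|\mathcal E\mathcal H\|\le\vartheta:=\max\big\{\mathbb E_0e^{-\beta\tau'},\ \mathbb E_0e^{-\beta\tau'+X_{\tau'}}\big\}<1 .$$
The last inequality is strict because $\beta_y>\max\{0,\psi_y(1)\}$. The positive operator $K_{a,b}=\mathbf 1_{[a,b]^c}K$ therefore satisfies
$$\|K_{a,b}^{\,i+1}\|\le C\vartheta^{\,i}.\tag{6.6}$$
As $F\in\mathcal B$, this proves the first assertion.

**Step 2: $S$ is a compact interval.** Since $V\le g(x^*)$, we have $x^*\in S$. Let $s\in S$. Let $\varphi$ be continuous, with $0\le\varphi\le w$ and compact support not containing $s$. Let $\tau$ be the exit time from an open interval around $s$ whose closure misses that support. By (6.3),
$$\mathbb E_s\int_0^\tau e^{-\beta t}(f-\Lambda\varphi)(X_t)\,dt=g(s)-\mathbb E_s[e^{-\beta\tau}(g+\varphi)(X_\tau)]\ge V(s)-\mathbb E_s[e^{-\beta\tau}V(X_\tau)].\tag{6.7}$$
The right side is nonnegative. When $s=x^*$, it is at least $g(x^*)(1-\mathbb E_se^{-\beta\tau})$. Divide by $(1-\mathbb E_se^{-\beta\tau})/\beta$, shrink the interval to $s$, and then let $\varphi\uparrow w$. We obtain
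$$f\ge\Lambda w\ \text{ on }S,\qquad f(x^*)\ge\Lambda w(x^*)+\beta g(x^*).\tag{6.8}$$
In particular $S\subset\{f\ge0\}$, so $S$ is compact.

Suppose that $(s_1,s_2)$ is a bounded component of the complement of $S$. The function $h=\Lambda(w\mathbf 1_{[s_1,s_2]^c})$ is log-convex on $[s_1,s_2]$, and $h\le f$ at both ends by (6.8). By Lemma 6.3, $h\le f$ throughout. For $x\in(s_1,s_2)$, the exit time $\tau$ of this interval is no later than the optimal stopping time. Hence
$$w(x)=\mathbb E_x\Big[e^{-\beta\tau}w(X_\tau)-\int_0^\tau e^{-\beta t}f(X_t)\,dt\Big]=\mathbb E_x\int_0^\tau e^{-\beta t}(h-f)(X_t)\,dt\le0.\tag{6.9}$$
This contradicts $x\notin S$. So $S=[a,b]$ for some $a\le x^*\le b$.

**Step 3: the endpoints solve (6.2).** On $(-\infty,b]$, let $h^*=\Lambda(w\mathbf 1_{(b,\infty)})$. This function is nondecreasing, log-convex and bounded by $f(b)$. It is continuous up to $b$ by monotone convergence. Put $\gamma^*(x)=\beta^{-1}\mathbb E(f-h^*)(x+I)$.

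The equalities in (6.9) also hold on the interval $(-\infty,a)$, with $h^*$ in place of $h$. Together with (6.4), they give
$$w(x)=-\mathbb E[\gamma^*(x+M);\,x+M<a],\qquad x<a.\tag{6.10}$$
Since $w\ge0$, taking $x$ close to $a$ shows that $\gamma^*(a)\le0$.

Next, for $s\in S$, apply (6.7) to the interval $(-\infty,s+\varepsilon)$, with $\varphi$ supported in $(b,\infty)$. Use (6.4) and divide by $\mathbb Q(M<\varepsilon)=1-\mathbb E_se^{-\beta\tau}$. Let $\varepsilon\downarrow0$ and then $\varphi\uparrow w\mathbf 1_{(b,\infty)}$. This gives $\gamma^*\ge0$ on $S$ and $\gamma^*(x^*)\ge g(x^*)>0$.

Therefore $\gamma^*(a)=0$ and $a<x^*$. By (6.8), Lemma 6.4 applies. It shows that $\gamma^*<0$ on $(-\infty,a)$ and $\gamma^*>0$ on $(a,x^*]$. The mirror argument gives $b>x^*$ and the corresponding signs on the right.

To the left of $x^*$ we have $\gamma^*=F-\mathcal Hw$, and likewise on the right. Put $m^*=\mathbf 1_{[a,b]^c}(\mathcal Hw-F)$. By (6.10) and its mirror image, $w=\mathcal Em^*$, so $\mathcal Hw=Km^*$. Thus $m^*$ solves (6.1) and (6.2). The signs just found also give
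$$m^*=(Km^*-F)^+\quad\text{on }\mathbb R\setminus\{x^*\}.\tag{6.11}$$

**Step 4: uniqueness.** Let $a'<x^*<b'$ and $m$ solve (6.1) and (6.2). Define
$$m_0=0,\qquad m_{i+1}=\mathbf 1_{[a',b']^c}(Km_i-F)^+ .$$
By (6.11), this sequence increases to a fixed point $\bar m$ with $0\le\bar m\le m^*$. We have $\bar m-m\ge K_{a',b'}(\bar m-m)$. Iterating and using (6.6) gives $\bar m\ge m$.

To the left of $x^*$,
$$F-K\bar m=\beta^{-1}\mathbb E(f-h)(\cdot+I),\qquad h(x)=\int_{x^*}^\infty\bar m(s)\,\mathbb E\,n(s-I'-x)\,ds .$$
The function $h$ is log-convex on $(-\infty,b)$, and $0\le h\le h^*$. So Lemma 6.4 applies, and $F-K\bar m$ passes from negative to positive at a single zero.

At $a'$ we have $F-K\bar m\le F-Km=0$. Hence $K\bar m\ge F$ on $(-\infty,a')$, and by symmetry also on $(b',\infty)$. It follows that $\bar m$ solves the linear equation (6.1) for $[a',b']$, so $\bar m=m$.

The single zeros of $F-Km$ on the two sides of $x^*$ are therefore $a'$ and $b'$, and $m=(Km-F)^+$. Comparing with (6.11),
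$$0\le m^*-m\le K_{a,b}(m^*-m).$$
By (6.6), $m=m^*$. The zeros then coincide, so $(a',b')=(a,b)$. ∎

### 6.3 Examples

We restore the notation of Section 2. Assumption 6.1(1) holds for the iso-elastic model $\xi=\xi_0P_\Theta^{-\epsilon}$, where $\epsilon>0$ and the independent variable $\ln\xi_0$ has a continuous log-concave survival function. It also holds for the linear model $\xi=(\xi_0-\epsilon P_\Theta)^+$ when $\xi_0$ has such a survival function.

Without shocks, Assumption 6.1(2) concerns the price itself. It holds whenever the Lévy density is completely monotone on each half-line. This includes the Kou, variance gamma and normal inverse Gaussian models.

For these prices it also holds with the dynamic demand of Section 5.2 and $J_n=0$. Indeed, (3.4) becomes
$$\Pi_y(dz)=\Pi^0(dz)+(\eta-\eta_1)\,\eta_1\int_0^\infty e^{-(\beta+\eta_1)t}\,\mathbb Q(X^0_t\in dz)\,dt .$$
Rogers (1983) shows that, for completely monotone jumps, the supremum and the negative of the infimum at an exponential time are mixtures of exponential laws. The last measure therefore has a completely monotone density on each half-line.

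Finally, let the price in this model be a geometric Brownian motion with volatility $\sigma>0$. Write $\theta_+(s)$ and $-\theta_-(s)$ for the positive and negative roots of $\psi=s$, and abbreviate $\theta_\pm=\theta_\pm(\beta+\eta_1)$. Although the price is continuous, $X^y$ jumps in both directions when $0<\eta_1<\eta$:
$$n(z)=n_0e^{-\theta_\pm|z|}\ \text{ for }\pm z>0,\qquad n_0=\frac{2(\eta-\eta_1)\eta_1}{\sigma^2(\theta_++\theta_-)} .$$
Factorizing (5.4) gives
$$\mathbb Ee^{zI_y}=\frac{1+z/\theta_-}{(1+z/\theta_-(\beta))\,(1+z/\theta_-(\beta+\eta))},$$
and the same formula holds for $\mathbb Ee^{-zM_y}$ with $\theta_+$ throughout. Set
$$C_+=\frac{n_0}{\beta_y}\big(\mathbb Ee^{\theta_+I_y}\big)^2,\qquad C_-=\frac{n_0}{\beta_y}\big(\mathbb Ee^{-\theta_-M_y}\big)^2 .$$
Then $k(z)=C_\pm e^{-\theta_\pm|z|}$, so $Km$ is a single exponential on each side of $x^*$. Equations (6.1) and (6.2) reduce to
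$$F(a)=C_+e^{-\theta_+(b-a)}\bigg(\frac{F(b)}{\theta_++\theta_-}-\int_0^\infty e^{-\theta_+t}F(b+t)\,dt\bigg),$$
$$F(b)=C_-e^{-\theta_-(b-a)}\bigg(\frac{F(a)}{\theta_++\theta_-}-\int_0^\infty e^{-\theta_-t}F(a-t)\,dt\bigg).$$
When $\sup g_y>0$, these two scalar equations have exactly one solution with $a<x^*<b$. The unit at level $y$ is bought the first time that $D_t\ge y$ and $e^a\le P_t\le e^b$.

## 7 Conclusions and Future Research

With memoryless falls, the three-dimensional procurement problem reduces exactly to one Lévy stopping problem for each inventory level. The demand dynamics and their correlation with the price enter the purchase regions only through the transform $\Phi_y$. If high prices do not reduce the final demand, the firm buys above a threshold. If they do, and Assumption 6.1 holds, it buys in the band determined by (6.2).

The diffusive demand suggested by Chiarolla et al. (2015) remains outside these results, and Proposition 4.2 indicates that its solution will not have the form (4.1). Deterioration and non-exponential demand times also remain open in this model, since both destroy the stationarity used in Lemma 3.2.
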